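# How Well Conditioned Can a Partition Guide Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-guided GANs steer each generator toward its cell with a penalty, the *guide*, whose gradient is bounded away from zero outside the cell. We study the condition number of a guide, its Lipschitz constant divided by this gradient floor. The cells are required to cover all of one connected data manifold and to avoid the rest of the data.

In every dimension $d\ge4$, we find the number of possibly overlapping cells at which the worst case drops from non-computable to polynomial. There are data in the unit ball that one cell separates with margin $1/n$, but on which the best condition number of $d-1$ guides is bounded by no computable function of $n$. This holds for every architecture and assumes nothing about second derivatives. With $d$ overlapping cells, each using its own invertible map, $O_d(n^{6d})$ is always attainable. If the cells are convex in the features of one shared invertible map, as in the original design, then the distortion of that map has no computable bound even with $n^\alpha$ cells, for any $\alpha<d/2$.

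## 1. Introduction

A Lipschitz generator with a Gaussian input cannot reproduce a distribution supported on separated manifolds [1, 19]. The PGMGAN model of Armandpour et al. [1] responds by dividing the data space into cells and training one generator per cell. Ideally, no cell meets two manifolds. A generator whose samples leave its cell is pushed back by a guide.

Theorem 3 of [1] guarantees that this push never vanishes. If the partitioner is an invertible network followed by a linear layer, then outside its cell each guide has gradient norm at least some $b_0>0$. That work closes by asking for more flexible architectures with reliable guides.

Since a guide can be rescaled, the meaningful quantity is its Lipschitz constant divided by $b_0$. A guide weighted to overcome a unit discriminator gradient everywhere outside its cell has at least this slope somewhere. We ask how small the ratio can be made by any architecture. Linked manifolds can defeat an invertible partitioner outright [7, 18], so our lower bounds use only data that it can separate with a margin.

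We prove three results for $d\ge4$ and data in the unit ball with margin $1/n$:

- If a manifold is covered by at most $d-1$ cells, the ratio has no computable bound in $n$, whatever functions serve as guides (Theorem 1).
- If a connected manifold may be covered by $d$ overlapping cells, a polynomial bound always holds, even for linked data (Theorem 2).
- If the cells share one invertible network, as in PGMGAN, then $n^\alpha$ cells with $\alpha<d/2$ still require non-computable distortion (Theorem 3).

## 2. Guide conditioning problem

Write $\mathbb B$ for the open unit ball, $B_r$ for the closed ball of radius $r$ about the origin, and $\mathcal N_r(S)$ for the closed $r$-neighborhood of $S$. Guides have kinks, so we use the Clarke gradient $\partial R(x)$, the convex hull of the limits of gradients at points tending to $x$ [6].

**Definition 1.** A Lipschitz function $R:\mathbb R^d\to[0,\infty)$ is a *guide* if, for some $b>0$,
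$$\|\xi\|\ge b\qquad\text{whenever }R(x)>0\text{ and }\xi\in\partial R(x).$$
Its *cell* is $A=\{R=0\}$. Its *condition number* is $\kappa(R)=\operatorname{Lip}(R)/b$, for the best $b$. A family of guides *isolates $X$ from $Y$* if its cells cover $X$ and none of them meets $Y$. The cells may overlap.

A *backbone* is a Lipschitz $C^1$ map $\phi:\mathbb R^d\to\mathbb R^d$ with $\|\phi(x)-\phi(y)\|\ge c_0\|x-y\|$ for some $c_0>0$. It is a diffeomorphism [1], and its *distortion* is $D(\phi)=\operatorname{Lip}(\phi)/c_0$, for the best $c_0$.

The guides of [1] are $R_i=r_i\circ\phi$, where $r_i(y)=\sum_c\langle W_c-W_i,y\rangle_+$. They satisfy Definition 1. Indeed, the convex function $r_i$ has finitely many distinct subdifferentials, those at points with $r_i>0$ omit zero, and the singular values of the Jacobian of $\phi$ are at least $c_0$. Likewise, for a nonempty closed convex set $\mathcal C$, the function $\operatorname{dist}(\phi(\cdot),\mathcal C)$ is a guide with $\kappa\le D(\phi)$.

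**Definition 2.** Two compact sets are *separable* if a compactly supported smooth isotopy of $\mathbb R^d$ moves the first into $\{x_1>0\}$ and the second into $\{x_1<0\}$. A pair of compact sets $X,Y\subset\mathbb B$, with $X$ connected, is *$n$-separable* if $\mathcal N_{1/n}(X)$ and $\mathcal N_{1/n}(Y)$ are separable.

Here $X$ is one data manifold and $Y$ is the rest of the data. Cutting the isotopy into short steps gives a composition of residual blocks with smooth branches of arbitrarily small Lipschitz constant (compare [2]). A partitioner of the form used in [1] therefore isolates $X$ with a single cell. The margin excludes examples that are hard only because of a hairline gap.

**Theorem 1.** *Let $d\ge4$. There is a compact connected smooth $d$-manifold with boundary $X\subset\mathbb B$ with the following property. For every computable $F:\mathbb N\to\mathbb N$ and infinitely many $n$, there is a set $Y$ such that $(X,Y)$ is $n$-separable and every family of at most $d-1$ guides isolating $X$ from $Y$ satisfies*
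$$\max_i\kappa(R_i)>F(n).$$

In particular, the bound applies to every partition into at most $d$ guided cells in which no cell meets both $X$ and $Y$.

Slightly enlarging $X$ and $Y$ preserves both $n$-separability and the lower bound. Here and in Theorem 3, both sets can therefore be taken to be smooth $d$-manifolds with boundary, with $Y$ possibly disconnected.

## 3. Related work

**Separation by invertible networks.** Dupont et al. [7] and Ren and Lim [18] show that nesting and linking obstruct invertible classifiers. Yang et al. [24] show that data lying in disjoint embedded balls can be made linearly separable by a diffeomorphism. These results concern existence. We bound the cost of separation when it is possible.

**Functions without spurious critical points.** Wang et al. [22] compose bi-Lipschitz networks with quadratics to obtain Polyak–Łojasiewicz functions. Boumal et al. [4] describe smooth functions of this class up to diffeomorphism, and Thoma et al. [21] give conditions under which invex functions have connected sublevel sets. Our question is how prescribed data limit the constants.

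**Non-computable geometric complexity.** The strategy of deducing lower bounds from unsolvable problems comes from Nabutovsky [15], Nabutovsky and Weinberger [16], and Freedman and Krushkal [9]. For unknotting in $\mathbb R^4$, Lishak and Nabutovsky [12] obtain bounds beyond every fixed tower of exponentials. These are the closest earlier results that we know. They measure thickness or the number of simplices, and a bound on either permits a finite search for the object itself. A bound on $\kappa$ controls neither for the level sets of a guide, so a different finite test is needed. Those works also treat embeddings and isotopies rather than covers by several cells.

**Borrowed tools.** We use Kharlampovich's solvable group [10, 11], Zeeman's twist-spun knots [25], and the cup-length bound for Fox's one-dimensional category [8]. The link between repeated homologically trivial inclusions and the derived series is classical in the study of acyclic sets [13]. Shifted grids, tours of spanning trees, and embeddings in wreath products are also standard.

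## 4. Method

We first turn well-conditioned guides into a finite certificate. We then build data for which certificates would decide a word problem. Finally, we construct $d$ guides and compare them with PGMGAN. All proofs are in Appendix A. *Semialgebraic* always means definable over $\mathbb Q$.

### 4.1. Finite certificates

Scale a guide so that it has floor $1$ and is $\kappa$-Lipschitz, with $\kappa\ge1$.

*Property 1.* For all $x$, $\operatorname{dist}(x,A)\le2R(x)$.

*Property 2.* For all $t,r>0$, every loop in $\{R\le t\}\cap B_r$ contracts in $\{R\le t\}\cap B_{5\kappa r}$.

Property 2 gives no bound on the area of the contraction, and contractibility of loops in a finite complex is undecidable. We therefore keep only its homological content, but at several levels.

**Definition 3.** Given compact sets $X,Y_0\subset\mathbb B$ and positive integers $n,\kappa,q$, put
$$\tau=\frac1{16n},\qquad h=\frac{\tau}{d\kappa},\qquad r_s=2(6\kappa)^s.$$
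A *certificate* consists of chains $P^i_0\subset\dots\subset P^i_7\subset B_{r_7}$, for $1\le i\le q$, of unions of closed cubes of the grid $h\mathbb Z^d$, such that:

- **(C1)** the interiors of the sets $P^i_0$ cover $X$;
- **(C2)** no $P^i_7$ meets $Y_0$;
- **(C3)** every map $H_1(P^i_{s-1};\mathbb Z)\to H_1(P^i_s;\mathbb Z)$ is zero.

For semialgebraic $X$ and $Y_0$, the existence of a certificate is decidable, because there are finitely many candidates and each can be checked.

**Lemma 1.** *(a) If at most $q$ guides with condition numbers at most $\kappa$ isolate $X$ from $\mathcal N_{1/n}(Y_0)$, then a certificate exists.*

*(b) Suppose that $\mathbb R^d\setminus Y_0$ is connected, and let $\rho$ be a homomorphism from its fundamental group to a group of derived length at most $6$. In any certificate, $\rho$ is trivial on every loop in every $P^i_1$.*

### 4.2. Hard data

Fix a finitely presented group $G$ of derived length $3$ with unsolvable word problem [10; 11, §4.2]. Let $\Lambda=\mathbb Z[G]\rtimes G$, which has derived length at most $4$.

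Write points of $S^j$ as $(u,v)\in\mathbb R^{j-1}\times\mathbb R^2$, and set
$$T_j=\{\|u\|\le\|v\|\}\cong D^{j-1}\times S^1,\qquad V_j=\{\|u\|\ge\|v\|\}\cong S^{j-2}\times D^2.$$
The identifications divide by $\|v\|$ and $\|u\|$ respectively. Let $\gamma_j=\{u=0\}$ be the core circle of $T_j$. The next lemma gives an obstacle that blocks this circle exactly when a word is nontrivial.

**Lemma 2.** *Let $j\ge4$. From a word $w$ one can compute nonempty compact semialgebraic sets $Z_j\subset\operatorname{int}Z_j^+$, with $Z_j^+\subset\{\|u\|>2\|v\|\}$. Both have connected complements in $S^j$ and in $V_j$, and:*

*(a) if $w=1$ in $G$, then $Z_j^+$ lies in the interior of a smoothly embedded ball in $\operatorname{int}V_j$;*

*(b) if $w\ne1$, then some homomorphism $\sigma:\pi_1(S^j\setminus Z_j)\to\Lambda$ sends $\gamma_j$ to an element of infinite order.*

Let $E$ be the exterior in $S^4$ of the 3-twist-spun trefoil. We put one obstacle in a tube around this knot, then raise the dimension by spinning, with a new obstacle along each axis.

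**Lemma 3.** *Let $d\ge4$. There are compact semialgebraic sets $X\subset\operatorname{int}X^+$, with $X^+\subset\mathbb B$ and $X$ diffeomorphic to $E\times(S^1)^{d-4}$, with the following property. From $w$ one can compute nonempty compact semialgebraic sets $Y_0\subset\operatorname{int}Y^+$, with $Y^+\subset\mathbb B\setminus X^+$ and $\mathbb R^d\setminus Y_0$ connected, such that:*

*(a) if $w=1$, then $X^+$ and $Y^+$ are separable;*

*(b) if $w\ne1$, then there is a homomorphism $\rho:\pi_1(\mathbb R^d\setminus Y_0)\to\Gamma$, with $\Gamma$ of derived length at most $6$, for which the composite $\pi_1(X)\to\Gamma$ is injective.*

**Lemma 4.** *The manifold $X$ cannot be covered by $d-1$ relatively open sets all of whose loops contract in $X$.*

For nontrivial words, these lemmas exclude certificates with $q=d-1$. For trivial words, a computable bound on $\kappa$ would supply one. This gives Theorem 1.

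### 4.3. One more cell

**Theorem 2.** *Let $d\ge3$ and $n\ge1$, and let $X\subset\mathbb B$ be compact and connected. There are smooth backbones $\phi_1,\dots,\phi_d$ with $D(\phi_i)\le C_dn^{6d}$ and closed round balls $\mathcal C_1,\dots,\mathcal C_d$ such that*
$$X\subset\bigcup_{i=1}^d\phi_i^{-1}(\mathcal C_i)\subset\mathcal N_{1/n}(X).$$
*Hence $d$ guides with $\kappa\le C_dn^{6d}$, whose cells may overlap, isolate $X$ from every set at distance more than $1/n$.*

The hard sets $Y$ of Theorem 1 avoid the fixed neighborhood $X^+$ of $X$. On those instances, one extra cell thus lowers the condition number to a constant depending only on $d$.

The construction repeatedly gathers many cubes into one ball. For a fixed $0<\eta<1$, the *core* of a cube is the concentric closed cube scaled by $\eta$.

**Lemma 5.** *Let $d\ge3$. Let $\Omega$ be a union of $N$ closed cubes of a unit grid, connected through common facets, and let $p$ be the center of one of them. There is a smooth diffeomorphism supported in $\operatorname{int}\Omega$, with distortion at most $C_{d,\eta}N^3$, that maps all $N$ cores into the ball of radius $1/4$ about $p$.*

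### 4.4. Connection to PGMGAN

Theorem 2 gives each cell its own backbone. In PGMGAN, all cells are preimages of convex polyhedra under the same backbone. Their pairwise intersections are then connected, and this keeps the obstruction in force far beyond $d$ cells.

**Theorem 3.** *Let $d\ge4$ and $0<\alpha<d/2$, and let $F:\mathbb N\to\mathbb N$ be computable. For infinitely many $n$ there is an $n$-separable pair $(X,Y)$ with the following property. If the preimages of at most $n^\alpha$ closed convex sets under one backbone $\phi$ cover $X$ and avoid $Y$, then $D(\phi)>F(n)$.*

For comparison, $O_d(n^d)$ small cubes always suffice with $\phi$ the identity.

An invertible residual network [3] with $T$ blocks and $\lambda$-Lipschitz branches, $\lambda<1$, has distortion at most $\left(\frac{1+\lambda}{1-\lambda}\right)^T$. For fixed $\lambda$ and $C^1$ branches, Theorem 3 therefore also bounds the depth from below, whatever the width of the branches.

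## 5. Conclusion

For $d\ge4$, the gradient floor of [1] admits no computable guarantee relative to the Lipschitz constant and the margin when a manifold receives fewer than $d$ cells. No change of architecture repairs this. With $d$ overlapping cells and separate backbones, a polynomial guarantee always holds.

The lower bounds concern worst-case data and exact coverage, and make no claim about natural images. They also use the gradient floor itself, so they do not apply to penalties that merely lack spurious local minima. We do not know whether the cells of Theorem 2 can have disjoint interiors, or where between $n^{d/2}$ and $n^d$ cells a shared backbone acquires a computable bound.

## Appendix A. Proofs

In a sphere, a *ball* is a smoothly embedded closed disc of full dimension. Besides the existence of $G$, we use these published facts.

- **(F1)** First-order statements about semialgebraic sets are decidable [20].
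- **(F2)** Homotopic smooth embeddings of a circle in a boundaryless manifold of dimension at least $4$ are isotopic [23]. By isotopy extension, they are ambiently isotopic.
- **(F3)** Every ball in $S^j$ is the image of a hemisphere under a diffeomorphism of $S^j$ [17].
- **(F4)** The exterior $E$ fibers over $S^1$ with structure group $\mathbb Z/3$. Its fiber $M$ is the punctured threefold cyclic branched cover of the trefoil [25], and $\pi_1(M)$ is the quaternion group $Q_8$ [14].

### A.1. Certificates

**Proof of Properties 1 and 2.** We use a pseudo-gradient flow, as in [5]. If $R(x)>0$, the compact convex set $\partial R(x)$ has distance at least $1$ from zero. Some unit vector therefore has inner product at most $-1$ with all its elements. Upper semicontinuity of $\partial R$ and a partition of unity give a smooth field $\mathbf v$ on $\{R>0\}$ with
$$\|\mathbf v(x)\|\le1,\qquad\langle\xi,\mathbf v(x)\rangle\le-\tfrac12\quad\text{for all }\xi\in\partial R(x).$$
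Along its trajectories, $R$ decreases at rate at least $1/2$. The maximal trajectory from $x$ thus lasts at most $2R(x)$ and converges. Its limit lies in $A$, since otherwise it could be continued. This proves Property 1.

For $t>0$, stop each trajectory when it reaches $\{R\le t\}$, and leave that set fixed. The stopping time is continuous because the decrease is strict, and it is at most $2(R(x)-t)_+$. We obtain a retraction of $\mathbb R^d$ onto $\{R\le t\}$. If this set meets $B_r$, then $R\le t+2\kappa r$ on $B_r$, so the retraction maps $B_r$ into $B_{5\kappa r}$. Contracting a loop linearly in $B_r$ and then retracting proves Property 2. ∎

**Proof of Lemma 1.** (a) Repeat guides so that there are exactly $q$, and scale each as in Section 4.1. For a guide $R$ with cell $A$, let $P_0$ be the union of the cubes meeting $A\cap B_1$. For $s\ge1$, let $P_s$ be the union of the cubes meeting $\{R\le s\tau\}\cap B_{5\kappa r_{s-1}}$. Cubes have diameter at most $\tau/\kappa\le1$, so
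$$P_s\subset\{R\le(s+1)\tau\}\cap B_{r_s}.\tag{1}$$
Hence the sets are nested. By Property 2, every loop in $P_{s-1}$ contracts in $P_s$, which gives (C3).

All cubes containing a point of $A\cap B_1$ belong to $P_0$, which gives (C1). By (1) and Property 1, every point of $P_7$ is within $16\tau=1/n$ of $A$. Since $A$ avoids $\mathcal N_{1/n}(Y_0)$, this gives (C2).

(b) Base all groups at a point of the loop. By (C3) and the Hurewicz theorem, $\pi_1(P^i_{s-1})$ maps into the commutator subgroup of $\pi_1(P^i_s)$. After six steps, $\pi_1(P^i_1)$ maps into the sixth derived subgroup of $\pi_1(P^i_7)$. By (C2), $\rho$ induces a homomorphism on $\pi_1(P^i_7)$, and it is trivial on that subgroup. ∎

### A.2. Hard data

Call compact sets $X,Y\subset S^j$ *split* if some ball contains $X$ in its interior and avoids $Y$. By (F3), this relation is symmetric. The following lemma is standard; compare [24].

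**Lemma 6.** *Let $X,Y\subset S^j$ be split, with $j\ge2$, and suppose that $\Omega=S^j\setminus(X\cup Y)$ is connected.*

*(a) If a compact set $Z$ lies in the interior of a ball $B'\subset\Omega$, then $X$ and $Y\cup Z$ are split.*

*(b) After stereographic projection from any point of $\Omega$, the sets $X$ and $Y$ are separable.*

*Proof.* Let $B$ be a splitting ball. A neighborhood of $\partial B$ lies in $\Omega$, and the compactly supported diffeomorphisms of $\Omega$ act transitively on $\Omega$.

For (a), we may thus assume that $B$ avoids the center of $B'$. A radial diffeomorphism $\psi$ supported in $B'$ shrinks $Z$ until it avoids $B$. Then $\psi^{-1}(B)$ splits $X$ from $Y\cup Z$.

For (b), we may assume that the projection point lies on $\partial B$. Slightly shrinking $B$ and its complementary ball gives disjoint balls in $\mathbb R^j$ around $X$ and $Y$. Take a compactly supported isotopy that moves their centers to $(\pm1,0,\dots,0)$. Precede it by radial isotopies that bring $X$ and $Y$ sufficiently close to these centers. ∎

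**Proof of Lemma 2.** We first recall how to realize $G*\langle a\rangle$ as the fundamental group of a rational polyhedron $K\subset\mathbb R^4$. Take a planar polygon $\Pi$ with one hole per generator. Represent the relators by simple polygonal loops in disjoint slabs $\Pi\times I_l$ of $\Pi\times[0,1]\subset\mathbb R^3\times\{0\}$. Cone the $l$th loop from a point of $\mathbb R^2\times I_l\times\{1\}$. The cones are disjoint embedded discs, and $K$ is their union with $\Pi\times[0,1]$.

Place $K$ in $S^j$ by inverse stereographic projection. Let $O_1$ and $O_2$ be its open $\epsilon$- and $2\epsilon$-neighborhoods, where the rational number $\epsilon<1$ is so small that $O_2$ retracts onto $K$. Both sets are connected.

Given $w$, compute a semialgebraic loop $\ell_w:S^1\to K$ representing $waw^{-1}a^{-1}$. We seek a diffeomorphism $\Theta$ of $S^j$ with
$$\|\Theta(0,v)-\ell_w(v)\|<\epsilon\quad(v\in S^1),\qquad\Theta(\{\|u\|\le2\|v\|\})\subset O_1.\tag{2}$$
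Approximating $\ell_w$ by an embedding and applying (F2) gives the first condition. Precomposing with $(u,v)\mapsto(tu,v)/\|(tu,v)\|$, for small $t>0$, gives the second.

These conditions, and being a diffeomorphism, are $C^1$-open. Some solution therefore has the form $p/\|p\|$ with $p$ a rational polynomial map. By (F1), exhaustive search finds one. Set
$$Z_j=S^j\setminus\Theta^{-1}(O_2),\qquad Z_j^+=S^j\setminus\Theta^{-1}(O_1).$$
These sets are nonempty, since $O_2$ is not simply connected. Their complements in $S^j$ are connected. So are their complements in $V_j$, since $T_j$ avoids them and has connected boundary. By (2), $\Theta(\gamma_j)$ is homotopic to $\ell_w$ in $O_1$.

(a) If $w=1$, then $\gamma_j$ is null-homotopic in $S^j\setminus Z_j^+$. By (F2) it is ambiently isotopic there to a small circle, so it lies inside a ball avoiding $Z_j^+$. A diffeomorphism supported in $\{\|u\|<2\|v\|\}$ shrinks $T_j$ into the interior of this ball. Thus $T_j$ and $Z_j^+$ are split, and symmetry gives (a).

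(b) Compose $\Theta$ and the retraction onto $K$ with the homomorphism $G*\langle a\rangle\to\Lambda$ that fixes $G$ and sends $a$ to $1\in\mathbb Z[G]$. Up to conjugacy, $\gamma_j$ maps to $w-1\in\mathbb Z[G]$. This element has infinite order if $w\ne1$. ∎

**Proof of Lemma 3.** We construct sets $X_j,X_j^+,Y_j,Y_j^+$ and an algebraic point $\infty_j$ in $S^j$, for $4\le j\le d$.

*Dimension four.* Let $D^2_r$ be the closed disc of radius $r$. Fix a tubular neighborhood $e:S^2\times D^2_4\to S^4$ of the 3-twist-spun trefoil. By polynomial approximation in a chart, we can take $e$ smooth and semialgebraic. Identify $V_4$ with $S^2\times D^2_1$, and put
$$X_4=S^4\setminus e(S^2\times\operatorname{int}D^2_3),\qquad X_4^+=S^4\setminus e(S^2\times\operatorname{int}D^2_2),$$
$$Y_4=e(Z_4),\qquad Y_4^+=e(Z_4^+).$$
Fix $\infty_4\in e(\partial V_4)$.

*Spinning.* Identify $S^j\setminus\{\infty_j\}$ with $\operatorname{int}D^j$ by stereographic projection followed by $x\mapsto x/\sqrt{1+\|x\|^2}$. Using $T_{j+1}=D^j\times S^1$, put
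$$X_{j+1}=X_j\times S^1,\qquad Y_{j+1}=(Y_j\times S^1)\cup Z_{j+1}.$$
Define the sets with superscript $+$ in the same way, and fix $\infty_{j+1}\in\partial T_{j+1}$.

By induction and Lemma 2, both $S^j\setminus(X_j^+\cup Y_j^+)$ and $U_j=S^j\setminus Y_j$ are connected. Moreover, $X_j^+\cup Y_j^+$ lies in a compact subset of $S^j\setminus\{\infty_j\}$ that does not depend on $w$. Projecting from $\infty_d$ and applying a fixed scaling gives the sets $X,X^+,Y_0,Y^+$ in $\mathbb B$.

(a) By Lemma 2(a), $X_4^+$ and $Y_4^+$ are split. Suppose that $X_j^+$ and $Y_j^+$ are split. By Lemma 6(b), a compactly supported diffeomorphism of $\operatorname{int}D^j$ moves them into $\{x_1>0\}$ and $\{x_1<0\}$. Its product with the identity of $S^1$ extends to $S^{j+1}$ and moves $X_j^+\times S^1$ and $Y_j^+\times S^1$ into opposite hemispheres.

These two sets are therefore split. The complement of their union is connected and contains $V_{j+1}$. Lemmas 2(a) and 6(a) show that $X_{j+1}^+$ and $Y_{j+1}^+$ are split. At $j=d$, Lemma 6(b) gives separability.

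(b) We construct homomorphisms $\rho_j:\pi_1(U_j)\to\Gamma_j$ that are injective on $\pi_1(X_j)$.

The space $U_4$ is the union of $V_4\setminus Z_4$ and a copy of $E$ that deformation retracts to $X_4$. They meet along $S^2\times S^1$, whose fundamental group is generated by a meridian $\mu$. By (F4), $\pi_1(E)=Q_8\rtimes\langle\mu\rangle$. Write $\theta(x)=\mu x\mu^{-1}$ for $x\in Q_8$.

In $T_4$, the generator of $\pi_1(\partial V_4)$ is homotopic to $\gamma_4$. Lemma 2(b) thus gives $\sigma:\pi_1(V_4\setminus Z_4)\to\Lambda$ with $g=\sigma(\mu)$ of infinite order. Let
$$\Gamma_4=Q_8^{\Lambda}\rtimes\Lambda,\qquad(\lambda\cdot f)(\lambda')=f(\lambda'\lambda),$$
where $Q_8^\Lambda$ is the group of all functions $\Lambda\to Q_8$. The derived length of $\Gamma_4$ is at most $2+4=6$.

For $x\in Q_8$, define $f_x(g^m)=\theta^m(x)$ for $m\in\mathbb Z$, and $f_x=1$ off $\langle g\rangle$. Then $g\cdot f_x=f_{\theta(x)}$. Hence $x\mapsto f_x$, $\mu\mapsto g$ defines an injective homomorphism $\pi_1(E)\to\Gamma_4$. It agrees with $\sigma$ on $\mu$, so van Kampen's theorem gives $\rho_4$.

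Next, $U_{j+1}$ is the union of $(D^j\setminus Y_j)\times S^1$ and $V_{j+1}\setminus Z_{j+1}$ along $S^{j-1}\times S^1$. The first piece has fundamental group $\pi_1(U_j)\times\mathbb Z$. Take $\sigma$ and $g$ from Lemma 2(b) in dimension $j+1$. Map the two groups to $\Gamma_{j+1}=\Gamma_j\times\Lambda$ by
$$(x,m)\mapsto(\rho_j(x),g^m),\qquad y\mapsto(1,\sigma(y)).$$
These maps agree on the intersection. The resulting $\rho_{j+1}$ is injective on $\pi_1(X_j)\times\mathbb Z$, and the derived length remains at most $6$. Removing $\infty_d$ does not change the fundamental group. ∎

**Proof of Lemma 4.** By (F4), $X$ has a threefold cover $\widetilde X=M\times(S^1)^{d-3}$, and $H_1(M;\mathbb Z)=(\mathbb Z/2)^2$. A nonzero class $x\in H^1(M;\mathbb F_2)$ therefore does not lift to $\mathbb Z/4$ coefficients. Its Bockstein, which equals $x^2$, is nonzero. If $t_l$ are the classes of the circle factors, the Künneth formula gives
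$$x\cdot x\cdot t_1\cdots t_{d-3}\ne0.\tag{3}$$

Suppose that a cover as in the lemma exists, and let $\widetilde O_1,\dots,\widetilde O_{d-1}$ be the preimages of its members. Their loops contract in $\widetilde X$, so every degree-one class vanishes on them. The $i$th factor of (3) then lifts to $H^1(\widetilde X,\widetilde O_i;\mathbb F_2)$. The product lifts to $H^{d-1}(\widetilde X,\widetilde X;\mathbb F_2)=0$, contradicting (3). ∎

### A.3. Proof of Theorem 1

Take $X$ from Lemma 3. Suppose that the conclusion fails for some computable $F\ge1$ and all $n\ge n_*$. We solve the word problem of $G$.

Given $w$, compute $Y_0$ and $Y^+$. Using (F1), find $n\ge n_*$ such that
$$\mathcal N_{1/n}(X)\subset X^+,\qquad\mathcal N_{2/n}(Y_0)\subset Y^+.\tag{4}$$
Decide whether a certificate exists with $\kappa=F(n)$ and $q=d-1$.

If $w=1$, then $(X,\mathcal N_{1/n}(Y_0))$ is $n$-separable by Lemma 3(a). Our supposition supplies at most $d-1$ isolating guides with condition numbers at most $F(n)$. By Lemma 1(a), a certificate exists.

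If $w\ne1$ and a certificate existed, Lemmas 1(b) and 3(b) would show that every loop in $X\cap\operatorname{int}P^i_0$ contracts in $X$. These sets cover $X$, contradicting Lemma 4.

A certificate therefore exists exactly when $w=1$. This contradicts the choice of $G$. ∎

### A.4. Proof of Theorem 2

**Proof of Lemma 5.** Constants $C$ depend only on $d$ and $\eta$. A fixed diffeomorphism supported inside a cube shrinks its core into any prescribed ball about its center. This settles $N=1$. In general, it reduces the task to gathering balls of a fixed small radius about the centers.

*A curve through the centers.* Mark a short segment in the interior of each facet of the unit cube, using translates on opposite facets. For each nonempty set $I$ of facets, fix $|I|$ disjoint smooth arcs in the cube such that:

- they meet the boundary only at their endpoints, near which they are straight and normal to it;
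- together with the segments marked on $I$, they form one closed curve through the center.

Such arcs exist by general position, since $d\ge3$.

Choose a spanning tree of the cubes of $\Omega$. In each cube, place the arcs for the set of facets crossed by the tree. Adding a leaf replaces one marked segment by an arc with the same endpoints. By induction, the arcs form a single smooth simple closed curve $\beta\subset\operatorname{int}\Omega$ through all the centers, of length $\ell\le CN$.

Only finitely many local configurations occur. Hence there is $\delta=\delta(d)\le1/10$ such that the curvature of $\beta$ is at most $1/(2\delta)$ and its normal discs of radius $\delta$ are disjoint and lie in $\operatorname{int}\Omega$.

*Sliding along the curve.* Parametrize $\beta$ by arc length, starting on a facet. All centers then have parameters in $[1/2,\ell-1/2]$. With a parallel orthonormal normal frame $\nu_l$, the map
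$$(s,u)\mapsto\beta(s)+\sum_lu_l\nu_l(s),\qquad0<s<\ell,\quad\|u\|<\delta,$$
is an embedding whose Jacobian has singular values in $[1/2,3/2]$. The balls of radius $\delta/10$ about the centers lie in the image of $[1/4,\ell-1/4]\times\{\|u\|\le\delta/2\}$.

Write $p=\beta(s_0)$. Choose a diffeomorphism $g$ of $[0,\ell]$ that is the identity near the endpoints, maps $[1/4,\ell-1/4]$ into $[s_0-1/10,s_0+1/10]$, and satisfies $1/(C\ell)\le g'\le C\ell$. Fix a smooth cutoff $0\le\chi\le1$, supported in $\|u\|<\delta$ and equal to $1$ on $\|u\|\le\delta/2$. The map
$$(s,u)\mapsto\bigl(s+\chi(u)(g(s)-s),\,u\bigr)$$
extends by the identity to a diffeomorphism of $\mathbb R^d$. It moves all the small balls to within $1/4$ of $p$.

Its Jacobian in these coordinates is triangular, with entries of size at most $C\ell$. The first diagonal entry is at least $1/(C\ell)$, and the others equal $1$. The Jacobian and its inverse thus have norms at most $C\ell$ and $C\ell^2$, so the distortion is at most $CN^3$. ∎

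**Proof of Theorem 2.** Rescale so that the length $1/n$ becomes $2d^2$. For $1\le i\le d$, let grid $i$ be cut out by the hyperplanes $x_l\in i+d\mathbb Z$, for $1\le l\le d$. Its cores consist of the points at distance at least $1/4$ from all these hyperplanes. Let grid $0$ consist of the unit cubes centered on $\mathbb Z^d$, with cores of side $1/2$.

The cores of these $d+1$ grids cover $\mathbb R^d$. Indeed, a point in no core of grids $1,\dots,d$ has, for each $i$, a coordinate within $1/4$ of $i+d\mathbb Z$. Different $i$ require different coordinates. All $d$ coordinates are therefore within $1/4$ of integers, so the point lies in a core of grid $0$.

The closed grid cubes that meet a compact connected set are connected through facets, because this holds for the cubes containing any one point. Let $\Omega_0$ consist of the cubes of grid $0$ that meet $X$, together with one facet-adjacent cube that avoids $X$. By Lemma 5, a diffeomorphism $\Psi_0$ supported in $\Omega_0$ gathers all the cores of $\Omega_0$ into this extra cube.

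The connected set $X'=\Psi_0^{-1}(X)\subset\Omega_0$ then avoids every core of grid $0$. It is therefore covered by the cores of the other grids.

For $1\le i\le d$, let $\Omega_i$ be the union of the cubes of grid $i$ that meet $X'$. Lemma 5, rescaled, gives a diffeomorphism $\Psi_i$ supported in $\Omega_i$ that gathers their cores into a round ball $\mathcal C_i\subset\Omega_i$. Put $\phi_i=\Psi_i\circ\Psi_0^{-1}$. The sets $\phi_i^{-1}(\mathcal C_i)$ cover $X$, and
$$\phi_i^{-1}(\mathcal C_i)\subset\Psi_0(\Omega_i)\subset\Omega_0\cup\Omega_i.$$
The last set lies within $(d+2)\sqrt d\le2d^2$ of $X$.

Each of $\Omega_0,\dots,\Omega_d$ has $O_d(n^d)$ cubes. Hence $D(\phi_i)\le D(\Psi_i)D(\Psi_0)=O_d(n^{6d})$. The required guides are $\operatorname{dist}(\phi_i(\cdot),\mathcal C_i)$. ∎

### A.5. Proof of Theorem 3

Increasing $\alpha$, we may assume that it is rational. Suppose that the conclusion fails for a computable $F\ge1$ and all $n\ge n_*$. We again solve the word problem.

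*The data.* Project $S^d$ stereographically from a rational point of $\operatorname{int}T_d\setminus\gamma_d$, and apply a rational similarity that places $V_d\cup\gamma_d$ in $(0,1)^d$. Fix a connected rational polygonal graph $X_\square\subset[0,1]^d\setminus V_d$. Choose it to meet the boundary of the cube exactly in the edges of the cube, and to contain a loop homotopic to $\gamma_d$ in $[0,1]^d\setminus V_d$.

Given $w$ and an integer $m$, divide $[0,1/d]^d\subset\mathbb B$ into $m^d$ equal tiles. Put scaled copies of $X_\square$, $Z_d$ and $Z_d^+$ in each tile. Call the respective unions $X$, $Y_0$ and $Y^+$. The graph $X$ is connected.

In the model cube, fix paths from $V_d$ to the facet centers that avoid $X_\square$. Their copies show that, for a constant $c>0$ independent of $m$ and $w$, all copies of $V_d$ lie in the unbounded component of $\mathbb R^d\setminus\mathcal N_{c/m}(X)$. Let $X^+$ be the complement of this component.

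Compute $n_0$, depending only on $w$, such that (4) holds with $n=mn_0$ for every $m$. Then choose $m\ge n_*$ with $(mn_0)^{2\alpha}<m^d$. With $q=\lfloor n^\alpha\rfloor$, we have
$$q^2<m^d.\tag{5}$$
Decide whether there is a certificate with $\kappa=F(n)$ that also satisfies:

- **(C4)** for all $i,j$, including $i=j$, any two points of $P^i_0\cap P^j_0$ are joined by a path in $P^i_1\cap P^j_1$.

We show that one exists exactly when $w=1$.

*Trivial words.* Start from the split pair $(X^+,\emptyset)$ in $S^d$, and add the copies of $Z_d^+$ one at a time by Lemmas 2(a) and 6(a). The complement stays connected, because $V_d\setminus Z_d^+$ is connected and contains $\partial V_d$. By Lemma 6(b) and (4), the pair $(X,\mathcal N_{1/n}(Y_0))$ is $n$-separable.

Our supposition gives a backbone with $D(\phi)\le\kappa$ and at most $q$ nonempty convex sets $\mathcal C_i$. Scale so that $c_0=1$, and apply the construction of Lemma 1(a) to $R_i=\operatorname{dist}(\phi(\cdot),\mathcal C_i)$.

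Let $x,y\in P^i_0\cap P^j_0$. By (1) and convexity, the preimage of the segment $[\phi(x),\phi(y)]$ lies in $\{R_i\le\tau\}\cap\{R_j\le\tau\}$. The segment is within $2\kappa$ of $\phi(0)$, so its preimage also lies in $B_{2\kappa}$. It is thus a path in $P^i_1\cap P^j_1$, which proves (C4).

*Nontrivial words.* Put $U=\mathbb R^d\setminus Y_0$, based at a tile corner $x_1\in X$. The complement of the open tiles is simply connected, as is each tile boundary. By van Kampen's theorem, $\pi_1(U)$ is the free product of $m^d$ copies of $\pi_1(S^d\setminus Z_d)$.

Let $\Gamma=\mathbb Q[\Lambda]^{m^d}\rtimes\Lambda$, which has derived length at most $5$, and let $e_l$ be the standard module basis. Define $\rho:\pi_1(U)\to\Gamma$ on the $l$th free factor by the Magnus-type formula
$$\rho(x)=\bigl((\sigma(x)-1)e_l,\ \sigma(x)\bigr).$$
The loops of $X$ in the individual tiles show that
$$\bigl((g_l-1)e_l,\ g_l\bigr)\in\rho(\pi_1X)\qquad(1\le l\le m^d),\tag{6}$$
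where each $g_l$ has infinite order.

Suppose that a certificate satisfying (C4) exists. Discard the chains with empty $P^i_0$, and renumber so that $x_1\in\operatorname{int}P^1_0$. For $i>1$, choose $x_i\in P^i_0$ and a path $\omega_i$ in $U$ from $x_1$ to $x_i$. Let $\omega_1$ be constant.

Whenever $P^i_0\cap P^j_0$ is nonempty, choose a point $x_{ij}$ in it. Consider a loop that follows $\omega_i$, travels in $P^i_1$ to $x_{ij}$, travels in $P^j_1$ to $x_j$, and returns along $\omega_j$. It exists by (C4). Let $z_{ij}$ be its image under $\rho$.

By (C1), every based loop in $X$ is a concatenation of arcs, each in one $P^i_0$, with the first and last in $P^1_0$. At a junction from $i$ to $j$, use (C4) to insert a round trip to $x_{ij}$ within $P^i_1\cap P^j_1$. By Lemma 1(b), a path in $P^i_1$ can be replaced by any other path there with the same endpoints, without changing the value of $\rho$. Rerouting each piece through its point $x_i$ expresses the image of the loop as a product of the $z_{ij}$.

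Thus $\rho(\pi_1X)$ lies in a subgroup with at most $q^2$ generators. Let $y_t$ be their components in $\mathbb Q[\Lambda]^{m^d}$. By (6),
$$(g_l-1)e_l=\sum_tc_{lt}\,y_t\qquad\text{for some }c_{lt}\in\mathbb Q[\Lambda].$$
Let $S\subset\Lambda$ be the finite union of the supports of the $c_{lt}$, and let $\Phi\subset\Lambda$ be finite and nonempty.

The vectors $\lambda(g_l-1)e_l$, for $\lambda\in\Phi$ and $1\le l\le m^d$, are linearly independent over $\mathbb Q$. Indeed, a finitely supported function on $\Lambda$ that is invariant under right multiplication by $g_l$ must vanish. These vectors lie in the span of the vectors $\lambda y_t$ with $\lambda\in\Phi S$. Hence
$$m^d|\Phi|\le q^2|\Phi S|.$$
The solvable group $\Lambda$ is amenable, so $|\Phi S|/|\Phi|$ can be made arbitrarily close to $1$. This gives $m^d\le q^2$, contradicting (5).

The test therefore decides the word problem of $G$, which is impossible. ∎
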